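# Null Controllability of a Generic Heat and Piezoelectric Beam Interaction by the Voltage Alone, with Sharp Time and Sharp Loss of Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A heat-conducting rod is joined to a magnetizable piezoelectric beam whose only actuator is the voltage. For a clamped beam without the rod, controllability by the voltage depends on the arithmetic of the wave-speed ratio, and it fails for a dense set of materials. It is shown that the rod removes this obstruction. The results hold for an open and dense set of $C^2$ material profiles and rods, which contains every homogeneous material outside one explicit hypersurface. All states with half a derivative more than finite energy can be driven to rest by a square-integrable voltage in time $T$ if and only if $T>T_*$, where $T_*$ is twice the sum of the two travel times. The half derivative is optimal unless the ratio of the travel times is a rational number of mixed parity, in which case nothing is lost. Moreover, for each $T>2T_*$, one time-invariant current-to-voltage feedback with compactly supported distributional kernels brings to rest, by time $T$, every state in the domain of the generator that has zero initial current.

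## I. Introduction

When magnetic effects are retained, a piezoelectric beam carries two families of waves with different speeds, and a single voltage has to control both. Morris and Özer [2] showed that, for a homogeneous clamped beam, the outcome is decided by number theory. Exact observability in the energy space holds only when the speed ratio is a rational number *of mixed parity*, that is, a reduced fraction with an even numerator or denominator. If the ratio is a quotient of two odd integers, some modes cannot be influenced at all. Özer [3] recovered observability for almost every ratio, with a loss of $1+\epsilon$ derivatives. Since quotients of odd integers are dense, none of these positive results persists on a neighborhood of a material. Networks of strings have the same difficulty [4].

Özer, Khalilullah and Rasaq [1] joined such a beam to a heat-conducting rod. They proved exponential stability with two feedback controllers, one mechanical and one electrical, and they regard both controllers as necessary. This paper determines what the voltage can do alone in their model.

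For a rod joined to a single string, null controllability from the wave end goes back to Zuazua [5] and Zhang and Zuazua [6]. Han, Yu and Zuazua [7] recently obtained sharp results for degenerate coefficients, including failure at the critical time. Those systems have one wave family, so no small divisors arise. For a rod joined to a star of strings, the decay rates in [8], [9] require Diophantine conditions on the lengths.

### A. The System of PDEs

The rod occupies $(-l_1,0)$ and has diffusivity $\kappa>0$. The beam occupies $(0,l_2)$ and may be graded: $\rho,\mu,\alpha_1,\beta,\gamma$ are positive functions in $C^2[0,l_2]$. Set

$$
M=\begin{bmatrix}\rho&0\\0&\mu\end{bmatrix},\qquad A=\begin{bmatrix}\alpha&-\gamma\beta\\-\gamma\beta&\beta\end{bmatrix},\qquad \alpha=\alpha_1+\gamma^2\beta .
$$

The heat variable $z$, the longitudinal displacement $v$ and the total charge $p$ satisfy

$$
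\begin{cases}
z_t=\kappa z_{xx}, & x\in(-l_1,0),\\
M(v_{tt},p_{tt})^{\rm T}=\big(A(v_x,p_x)^{\rm T}\big)_x, & x\in(0,l_2),\\
z(-l_1,t)=p(0,t)=0,\quad z(0,t)=v_t(0,t),\\
\kappa z_x(0,t)=(\alpha v_x-\gamma\beta p_x)(0,t),\\
A(v_x,p_x)^{\rm T}(l_2,t)=(0,g(t))^{\rm T}.
\end{cases}\tag{1}
$$

Here $g$ is the voltage, and the measured output is the current $y(t)=p_t(l_2,t)$. With constant coefficients, (1) is the model of [1] with its mechanical controller removed.

The length $l_2$ is fixed. A *design* is a point $(\rho,\mu,\alpha_1,\beta,\gamma,\kappa,l_1)$ of $C^2([0,l_2];(0,\infty))^5\times(0,\infty)^2$.

### B. First-order Formulation

Let $\sigma=A(v_x,p_x)^{\rm T}$, $w=(v_t,p_t)^{\rm T}$ and $X=(z,\sigma,w)$. A dot denotes the bilinear product of vectors. The energy space is $\mathrm H=L^2(-l_1,0)\times L^2(0,l_2)^4$, with

$$
\|X\|^2=2E=\int_{-l_1}^0|z|^2dx+\int_0^{l_2}\big(Mw\cdot\bar w+A^{-1}\sigma\cdot\bar\sigma\big)dx .
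$$

Define $LX=(\kappa z_{xx},Aw_x,M^{-1}\sigma_x)$ on

$$
\mathcal D=\{X\in H^2\times(H^1)^4:\ z(-l_1)=0,\ w(0)=(z(0),0),\ \sigma_1(0)=\kappa z_x(0)\}.
$$

Put $B_jX=\sigma_j(l_2)$, $C_jX=w_j(l_2)$ and $\operatorname{Tr}=(B_1,B_2,C_1,C_2)$. Then (1) becomes

$$
\dot X=LX,\qquad B_1X=0,\qquad B_2X=g,\qquad y=C_2X,\qquad X(0)=X_0 .\tag{2}
$$

Let $\mathcal A$ be the restriction of $L$ to $\ker B_1\cap\ker B_2$. Regularity is measured in the interpolation spaces $\mathrm H_r=[\mathrm H,\operatorname{Dom}\mathcal A]_r$, $0\le r\le1$.

We also use the nondegenerate symmetric bilinear form

$$
[X,\tilde X]=\int_{-l_1}^0z\tilde z\,dx+\int_0^{l_2}\big(Mw\cdot\tilde w-A^{-1}\sigma\cdot\tilde\sigma\big)dx .
$$

Integration by parts gives, for $X,\tilde X\in\mathcal D$,

$$
[LX,\tilde X]-[X,L\tilde X]=\sum_{j=1}^2\big(B_jX\,C_j\tilde X-C_jX\,B_j\tilde X\big).\tag{3}
$$

Solutions and signals are extended by zero to $t<0$. We write $\hat f(s)=\int e^{-st}f(t)dt$ and $\langle s\rangle=1+|s|$.

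**Lemma 1.** *The operator $\mathcal A$ generates a contraction semigroup. For $X_0\in\mathrm H$ and $g\in L^2(0,T)$, system (2) has a unique solution $X\in C([0,T];\mathrm H)$, and*

$$
\sup_{[0,T]}\|X\|+\|y\|_{L^2(0,T)}\lesssim\|X_0\|+\|g\|_{L^2(0,T)} .
$$

*If $g=0$ after time $T$ and $\operatorname{Re}s>0$, then $\hat X(s)$ is the unique $U\in\mathcal D$ with*

$$
(s-L)U=X_0,\qquad B_1U=0,\qquad B_2U=\hat g(s).\tag{4}
$$

*Proof.* Classical solutions satisfy $\dot E=-\kappa\|z_x\|^2+\operatorname{Re}(g\bar y)$. The equation $\mathcal AX=F$ is solved by integrating successively for $\sigma$, $z$ and $w$. Hence the Lumer–Phillips theorem applies. Next,

$$
2\partial_t\operatorname{Re}(Mw\cdot A^{-1}\bar\sigma)=\partial_x\big(Mw\cdot\bar w+A^{-1}\sigma\cdot\bar\sigma\big)-M'w\cdot\bar w-(A^{-1})'\sigma\cdot\bar\sigma .
$$

Multiplying by $x$ and integrating gives $\|y\|_{L^2(0,T)}\lesssim\sup\|X\|$. Together with the energy identity, this proves the estimate for classical solutions. The rest follows by density, as for any boundary control system [10, Ch. 10]. ∎

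### C. Regular Designs and the Feedback Controller

Since $\gamma\beta\ne0$, the problem $Ae=c^2Me$ has two distinct speeds $0<c_1(x)<c_2(x)$, and no component of an eigenvector vanishes. Normalize the eigenvectors $e_j=(e_{j1},e_{j2})$ by $e_{j1}>0$ and

$$
f_j:=c_jMe_j,\qquad e_i\cdot f_j=\delta_{ij}.
$$

Define the travel times and the critical time by

$$
\tau_j=\int_0^{l_2}\frac{dx}{c_j(x)},\qquad \tau=\tau_1+\tau_2,\qquad T_*=2\tau ,
$$

so that $\tau_1>\tau_2$. Define also

$$
n_j=f_{j1}(l_2)e_{j1}(0),\qquad d_j=f_{j1}(l_2)e_{j2}(0),\qquad k_j=f_{j1}(l_2)f_{j1}(0).
$$

Then $k_j>0$, $d_j\neq0$ and $n_1d_2\ne n_2d_1$. A design is called **regular** if it satisfies the following conditions:

- **(R1)** $k_1\ne k_2$.
- **(R2)** $\tau_1|d_1|\ne\tau_2|d_2|$.
- **(R3)** No eigenvector $\Xi$ of $\mathcal A$ has $C_2\Xi=0$.

Set $r_*=0$ if $\tau_1/\tau_2$ is a rational number of mixed parity, and $r_*=\frac12$ otherwise.

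Besides open-loop voltages, we consider the dynamic electrical controller

$$
g=h_1*y+h_2*g,\tag{5}
$$

where $h_1,h_2$ are distributions with compact support in $(0,\infty)$. This law is linear, time-invariant and strictly causal. It replaces the finite-dimensional state of the hybrid controller in [1] by a finite record of the voltage and the current. A closed-loop solution is a solution of (2) with $g\in L^2_{\rm loc}[0,\infty)$ for which (5) holds in the sense of distributions on $\mathbb R$.

### D. Our Contribution

1. Regular designs form an open and dense set. A homogeneous design is regular exactly when $\alpha^2\mu\ne\alpha_1\beta\rho$, whatever the rod and the speed ratio (Theorem 5).
2. For a regular design, all of $\mathrm H_{r_*}$ is null controllable by $L^2$ voltages in time $T$ if and only if $T>T_*$ (Theorems 8 and 9).
3. If $r_*=\frac12$ and $r<\frac12$, there is a state in $\mathrm H_r$ for which no locally square-integrable voltage makes $\sqrt{E(t)}$ integrable (Theorem 11).
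4. For a regular design and $T>2T_*$, one law (5) brings every $X_0\in\operatorname{Dom}\mathcal A$ with $C_2X_0=0$ to rest by time $T$ (Theorem 13).

Thus the loss of $1+\epsilon$ derivatives for almost every ratio in [3] becomes, after the rod is attached, a loss of at most half a derivative on an open dense set of designs. Quotients of odd integers and Liouville ratios are included.

The mechanism is as follows. At frequency $\omega$, the rod acts as a clamp perturbed by an admittance of size $\omega^{-1/2}$ and phase $-\pi/4$. Because of this phase, the perturbation cannot be cancelled by any mismatch between the two families of frequencies. It also dominates the $O(\omega^{-1})$ effect of variable coefficients.

Related effects are known. A point mass separates the frequencies of two strings [11], and a rod caps a reduced resolvent near double poles [9]. The use of Bézout identities between compactly supported distributions follows Hörmander [12] and Yamamoto [13]; see also [14], [15]. The identity needed here is constructed explicitly, with the sharp order of growth. No Riesz basis or Ingham-type inequality is used.

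## II. Splitting of the Resonances by the Heat Rod

On the beam, the equation $LU=sU$ for $\mathbf u=(\sigma,w)$ reads

$$
\mathbf u'=s\mathcal B\mathbf u,\qquad \mathcal B=\begin{bmatrix}0&M\\A^{-1}&0\end{bmatrix}.
$$

Let $\Phi(s;x,x')$ be its transfer matrix from $x'$ to $x$. Put $t_j=\int_{x'}^xc_j^{-1}$, and let $\Phi^0(s;x,x')$ map $(\sigma,w)$ to the pair

$$
\begin{aligned}
&\sum_j\big[\cosh(st_j)\,e_j(x')\cdot\sigma+\sinh(st_j)\,f_j(x')\cdot w\big]f_j(x),\\
&\sum_j\big[\sinh(st_j)\,e_j(x')\cdot\sigma+\cosh(st_j)\,f_j(x')\cdot w\big]e_j(x).
\end{aligned}\tag{6}
$$

The symbol $\wedge^2$ denotes the matrix of $2\times2$ minors.

**Lemma 2.** *Uniformly in $s\in\mathbb C$ and $x,x'$, and locally uniformly in the design,*

$$
\Phi-\Phi^0=O\big(\langle s\rangle^{-1}e^{|t_1\operatorname{Re}s|}\big),\qquad \wedge^2\Phi-\wedge^2\Phi^0=O\big(\langle s\rangle^{-1}e^{|(t_1+t_2)\operatorname{Re}s|}\big).
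$$

*The matrices $\Phi$ and $\wedge^2\Phi$ obey the same bounds without the factor $\langle s\rangle^{-1}$. For a homogeneous beam, $\Phi=\Phi^0$.*

*Proof.* The matrix $V(x)$ with columns $(f_j,\pm e_j)$ diagonalizes $\mathcal B$ into $\Lambda=\operatorname{diag}(\pm c_j^{-1})$. The rows of $V^{-1}$ are $\frac12(e_j,\pm f_j)$. Thus $\Phi^0=V(x)\exp(s\int_{x'}^x\Lambda)V(x')^{-1}$, and the diagonal entries of $V^{-1}V'$ are $\frac12(e_j\cdot f_j)'=0$.

The diagonal entries of $\Lambda$ are distinct, so there is $Q\in C^1$ with $\Lambda Q-Q\Lambda=V^{-1}V'$. For large $|s|$, the substitution $\mathbf u=V(I+Q/s)\tilde{\mathbf u}$ gives

$$
\tilde{\mathbf u}'=\big(s\Lambda+O(|s|^{-1})\big)\tilde{\mathbf u}.
$$

The exterior product of two solutions satisfies a system of the same form, whose diagonal entries are $0$, $0$ and $\pm c_1^{-1}\pm c_2^{-1}$. Duhamel's formula and Grönwall's inequality give all the estimates. For bounded $s$ they are immediate. ∎

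For the rod, define

$$
\zeta(s,x)=\frac{\sinh\big((x+l_1)\sqrt{s/\kappa}\big)}{\sqrt{\kappa s}},\qquad a=\kappa\zeta_x(s,0)=\cosh\big(l_1\sqrt{s/\kappa}\big),\qquad b=\zeta(s,0).
$$

These functions are entire in $s$. Put $\theta_n=\kappa(n\pi/2l_1)^2$ for $n\ge1$. The zeros of $a$ are the points $-\theta_n$ with $n$ odd, those of $b$ are the points $-\theta_n$ with $n$ even, and all are simple. The admittance $\varepsilon=b/a$ satisfies

$$
\varepsilon(s)=(\kappa s)^{-1/2}(1+o(1))\tag{7}
$$

as $|s|\to\infty$ with $\operatorname{Re}s$ bounded below.

The space $\mathcal S(s)=\ker(s-L)\subset\mathcal D$ has the following basis:

- $U_1(s)$ has heat part $\zeta$ and beam data $(\sigma,w)(0)=(a,0,b,0)$.
- $U_2(s)$ has heat part $0$ and beam data $(\sigma,w)(0)=(0,1,0,0)$.

Define the entire functions

$$
N^0=B_1U_1,\qquad D=B_1U_2,\qquad \Psi^0=N^0U_2-DU_1,\qquad \Delta^0=B_2\Psi^0 .
$$

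Then $B_1\Psi^0=0$, and the zeros of $\Delta^0=\det(B_iU_j)$ are the eigenvalues of $\mathcal A$.

Write $\mathrm{ch}_j=\cosh s\tau_j$ and $\mathrm{sh}_j=\sinh s\tau_j$. Lemma 2 gives

$$
D=d_1\mathrm{ch}_1+d_2\mathrm{ch}_2+O\big(\langle s\rangle^{-1}e^{\tau_1|\operatorname{Re}s|}\big),\tag{8}
$$

$$
\Delta^0/a=\Delta_*\,\mathrm{ch}_1\mathrm{ch}_2+O\big((\langle s\rangle^{-1}+|\varepsilon|)e^{\tau|\operatorname{Re}s|}\big),\tag{9}
$$

where $\Delta_*=\det(f_1,f_2)(l_2)\det(e_1,e_2)(0)\ne0$. For large $|s|$ in a vertical strip, it also gives

$$
N^0/a=n_1\mathrm{ch}_1+n_2\mathrm{ch}_2+\varepsilon(k_1\mathrm{sh}_1+k_2\mathrm{sh}_2)+O(|s|^{-1}).\tag{10}
$$

By (8), $|D|\asymp e^{\tau_1|\operatorname{Re}s|}$ when $|\operatorname{Re}s|$ is large. Hence the zero set $\mathcal Z$ of $D$ lies in a vertical strip, locally uniformly in the design.

**Lemma 3.** *Condition (R3) holds if and only if $N^0$ and $D$ have no common zero. If it fails, all null controllable states lie in a closed hyperplane of $\mathrm H$.*

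*Proof.* Since $a$ and $b$ have no common zero, $\operatorname{Tr}$ is injective on $\mathcal S(s)$. By (3), the plane $\operatorname{Tr}\mathcal S(s)\subset\mathbb C^4$ is isotropic for the symplectic form on the right of (3). It therefore equals its symplectic complement.

Consequently, $B_1$ vanishes on $\mathcal S(s)$ exactly when $(0,0,1,0)\in\operatorname{Tr}\mathcal S(s)$. The latter means that $\mathcal A\Xi=s\Xi$ and $C_2\Xi=0$ for some $\Xi\ne0$. In that case (3) gives $[X(t),\Xi]=e^{st}[X_0,\Xi]$ for every voltage. ∎

The next estimate takes the place of a Diophantine condition.

**Lemma 4.** *Assume (R1) and (R2), and fix a vertical strip. For all sufficiently large $|s|$ in the strip,*

$$
|N^0(s)/a(s)|+|D(s)|\gtrsim|s|^{-1/2}.
$$

*The constant and the threshold for $|s|$ are uniform on a neighborhood of the design.*

*Proof.* Otherwise there are designs converging to the given one, and points of the strip with $|s|\to\infty$, along which $|N^0/a|+|D|=o(|\varepsilon|)$. We suppress the index of this sequence.

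Since $n_1d_2\neq n_2d_1$, (8) and (10) force $\mathrm{ch}_j=O(|\varepsilon|)$. Therefore

$$
s\tau_j=i\pi\big(m_j+\tfrac12\big)+\delta_j,\qquad m_j\in\mathbb Z,\qquad \delta_j=O(|\varepsilon|).
$$

With $\iota_j=(-1)^{m_j}$, we have $\mathrm{ch}_j=i\iota_j\sinh\delta_j$ and $\mathrm{sh}_j=i\iota_j\cosh\delta_j$. Hence (8) and (10) become

$$
\sum_j\iota_jd_j\delta_j=o(|\varepsilon|),\qquad \sum_j\iota_jn_j\delta_j+\varepsilon\sum_j\iota_jk_j=o(|\varepsilon|).
$$

Take real parts and use $\operatorname{Re}\delta_j=\tau_j\operatorname{Re}s$. The first relation and (R2) give $\operatorname{Re}s=o(|\varepsilon|)$. The second relation and (R1) then give $\operatorname{Re}\varepsilon=o(|\varepsilon|)$. However, $\operatorname{Re}\varepsilon/|\varepsilon|\to1/\sqrt2$ by (7). ∎

**Theorem 5.** *The regular designs form an open and dense set. A design with a homogeneous beam is regular if and only if*

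$$
\alpha^2\mu\ne\alpha_1\beta\rho .\tag{11}
$$

*Proof.* *Homogeneous beams.* We have

$$
\sum_jf_je_j^{\rm T}=I,\qquad \sum_jc_jf_jf_j^{\rm T}=A,\qquad \sum_jc_j^{-1}f_jf_j^{\rm T}=M .
$$

The first identity gives $n_1+n_2=1$ and $d_1+d_2=0$, so (R2) holds. The other two give $\alpha-\rho c_1c_2=(c_1-c_2)(k_1-k_2)$. Since $c_1^2c_2^2=\alpha_1\beta/(\rho\mu)$, (R1) is equivalent to (11).

It remains to derive (R3) from (R1). Formulas (8) and (10) now have no remainders, and

$$
D=2d_1\sinh\frac{s(\tau_1+\tau_2)}2\,\sinh\frac{s(\tau_1-\tau_2)}2 .
$$

Every zero of $D$ is thus of the form $s=i\omega$ with $\omega$ real. At such a zero, $\mathrm{ch}_1=\mathrm{ch}_2$ and $\mathrm{sh}_1=\pm\mathrm{sh}_2$, so

$$
N^0/a=\cos\omega\tau_1+i\varepsilon(i\omega)(k_1\pm k_2)\sin\omega\tau_1 .\tag{12}
$$

Integration by parts on the rod gives $\operatorname{Re}\varepsilon(i\omega)=\kappa\|\zeta_x/a\|^2>0$. If the imaginary part of (12) vanishes, then $\sin\omega\tau_1=0$ and $N^0/a=\pm1$. Lemma 3 yields (R3).

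*Openness.* Conditions (R1) and (R2) are open. Suppose that designs violating (R3) converge to a regular design. The common zeros of their functions $N^0$ and $D$ lie in a fixed strip, and they are bounded by Lemma 4. An accumulation point is a common zero for the limiting design, which contradicts Lemma 3.

*Density.* Join a given beam, by a segment with parameter $u\in[0,1]$, to a homogeneous beam at $u=1$ that satisfies (11) and has $\tau_1/\tau_2$ irrational. The quantities $k_1-k_2$ and $\tau_1^2d_1^2-\tau_2^2d_2^2$ are analytic in $u$ and nonzero at $u=1$. So (R1) and (R2) hold for all but finitely many $u$.

Consider the clamped problem

$$
-(Aw')'=\omega^2Mw,\qquad w(0)=w'(l_2)=0 .
$$

After conjugation by $M^{1/2}$, this is an analytic self-adjoint family with compact resolvent and fixed form domain. By the Rellich–Kato theorem [16, Theorem VII.3.9 and Remark VII.4.22], all its frequencies can be listed as positive analytic functions $\omega_n(u)$ on $[0,1]$.

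At $u=1$, exactly one of $\cos\omega_n\tau_1$ and $\cos\omega_n\tau_2$ vanishes, so $D(\pm i\omega_n)\ne0$. By analyticity, outside a countable set of $u$ we have $D(\pm i\omega_n(u))\ne0$ for all $n$. Fix such a $u$, arbitrarily small, for which (R1) and (R2) also hold.

In terms of the entries of $\Phi(s;l_2,0)$, we have $D=\Phi_{12}$ and $N^0=a\Phi_{11}+b\Phi_{13}$. At a common zero of $\Phi_{11}$ and $\Phi_{12}$, the upper left $2\times2$ block is singular, so $s=\pm i\omega_n$ for some $n$. Hence $\Phi_{11}\ne0$ on $\mathcal Z$.

The countable set $\mathcal Z$ does not depend on the rod. For each $\lambda\in\mathcal Z$, the function $l_1\mapsto N^0(\lambda)$ is entire and equals $\Phi_{11}(\lambda)\neq0$ at $l_1=0$. Thus (R3) holds for all but countably many $l_1$. ∎

*Remark 1.* Condition (11) cannot be omitted. The material $(\rho,\mu,\alpha_1,\beta,\gamma)=(49,12,3,4,1)$ violates it and has $\tau_1=3\tau_2$. At $s=i\pi/(2\tau_2)$ we have $\mathrm{ch}_1=\mathrm{ch}_2=0$ and $\mathrm{sh}_1=-\mathrm{sh}_2$. Hence $N^0=D=0$ there, and Lemma 3 rules out null controllability for every rod.

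## III. Null Controllability with the Voltage Controller

Throughout this section the design is regular and $\eta>0$ is fixed.

Let $\mathcal E[t',t'']$ be the class of entire functions, with values in a Banach space, such that

$$
\|F(s)\|\lesssim\langle s\rangle^n\max\big(e^{-t'\operatorname{Re}s},e^{-t''\operatorname{Re}s}\big)\quad\text{for some }n .
$$

By the Paley–Wiener–Schwartz theorem, these are the Laplace transforms of distributions supported in $[t',t'']$. Put $\mathcal E_t=\bigcup_{t'\le t}\mathcal E[t',t]$, so that $\mathcal E_t\,\mathcal E_{\tilde t}\subset\mathcal E_{t+\tilde t}$. States are measured in the norm of $\mathcal D$. For example, $U_2\in\mathcal E[-\tau_1,\tau_1]$.

We first construct a compactly supported trajectory that may start at a negative time, and then move its control into $[0,T]$. The first lemma deals with the rod.

**Lemma 6.** *There are entire scalar functions $\psi_a,\psi_b,\psi$ and an entire function $P$ with values in $\mathcal L(\mathrm H,\mathcal D)$ such that:*

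1. *$a\psi_a+b\psi_b=1$ and $(s-L)P(s)=I$.*
2. *$\psi_aU_1$, $\psi_bU_1$, $\psi U_1$ and $P$ belong to $\mathcal E_{\tau_1+\eta}$. Their images under $\operatorname{Tr}$ are bounded on each line $\operatorname{Re}s=s_0>0$.*
3. *$\psi$ has no zero in $\mathcal Z$, and $a\psi\to1$ as $|s|\to\infty$ with $\operatorname{Re}s$ bounded below.*
4. *$\psi\Psi^0\in\mathcal E[-\tau,\tau+\eta]$.*

*Proof.* By Fattorini and Russell [17], the exponentials $e^{-\theta_nt}$ have a real biorthogonal family $(q_n)$ in $L^2(0,\eta/2)$ with $\|q_n\|\lesssim e^{\theta_n\eta/4}$. Let $J(s)=\int_0^{\eta/2}e^{-st}dt$, and set

$$
k(t)=\sum_{n\text{ odd}}\frac{e^{-\theta_n\eta/2}}{J(-\theta_n)}\,q_n(\eta/2-t),\qquad \varphi=J\hat k .
$$

The series converges in $L^2(0,\eta/2)$. Thus $\varphi\in\mathcal E[0,\eta]$, and $\varphi=O(\langle s\rangle^{-1})$ when $\operatorname{Re}s$ is bounded below. Moreover, $\varphi=1$ at the zeros of $a$ and $\varphi=0$ at the zeros of $b$. Hence

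$$
\psi_a=(1-\varphi)/a,\qquad \psi_b=\varphi/b
$$

are entire and satisfy $a\psi_a+b\psi_b=1$.

In particular, $\psi_a$ and $\psi_b$ have no common zero. So $\psi=\psi_a+\nu\psi_b$ has no zero in $\mathcal Z$ for all but countably many real $\nu$. Fix such a $\nu$. Since $a\psi=1-\varphi+\nu\varphi/\varepsilon$, assertion 3 follows from (7).

Let $R_a(s)$ and $R_b(s)$ be the resolvents of $\kappa\partial_x^2$ with $z(-l_1)=0$ and, respectively, $z_x(0)=0$ or $z(0)=0$. The spectral theorem and the maximum principle give

$$
\|(1-\varphi(s))R_a(s)\|=\sup_{n\text{ odd}}\Big|\frac{1-\varphi(s)}{s+\theta_n}\Big|\le\sup_{|u-s|\le2}|1-\varphi(u)|,
$$

and similarly for $\varphi R_b$. Also $\kappa\partial_x^2R_{a}=sR_{a}-I$, and likewise for $R_b$. Therefore $(1-\varphi)R_a$ and $\varphi R_b$ belong to $\mathcal E[0,\eta]$ as operators from $L^2$ to $H^2$, and they are bounded on $\operatorname{Re}s=s_0$. The formulas

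$$
\zeta/a=(I-sR_a)\frac{x+l_1}{\kappa},\qquad \zeta/b=(I-sR_b)\frac{x+l_1}{l_1}
$$

show that $\psi_a\zeta$ and $\psi_b\zeta$ belong to $\mathcal E[0,\eta]$ with values in $H^2$. Their fluxes and values at $x=0$ are $(1-\varphi)(1,\varepsilon)$ and $\varphi\,(1/\varepsilon,1)$, which are bounded on $\operatorname{Re}s=s_0$.

For $F=(F_z,\mathbf F)\in\mathrm H$, let $P(s)F$ have the heat part

$$
z=\big((1-\varphi)R_a+\varphi R_b\big)F_z .
$$

Let its beam part solve $\mathbf u'=s\mathcal B\mathbf u-\mathcal B\mathbf F$ with $\mathbf u(0)=(\kappa z_x(0),0,z(0),0)$. Then $(s-L)P=I$. Assertion 2 follows from Lemma 2 and variation of constants.

For assertion 4, the heat part of $\psi\Psi^0$ is $-D\psi\zeta\in\mathcal E[-\tau_1,\tau_1+\eta]$. Let $\mathbf u_j$ be the beam part of $U_j$, and let $\ell_x$ be the first row of $\Phi(s;l_2,x)$. The beam part of $\Psi^0$ at $x$ is

$$
\ell_x(\mathbf u_1(x))\,\mathbf u_2(x)-\ell_x(\mathbf u_2(x))\,\mathbf u_1(x),
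$$

which is the contraction of $\mathbf u_1(x)\wedge\mathbf u_2(x)$ with $\ell_x$. Apply Lemma 2 to $\wedge^2\Phi$ on $(0,x)$ and to $\Phi$ on $(x,l_2)$. This bounds the expression by a multiple of $(|a|+|b|)e^{\tau|\operatorname{Re}s|}$. Since $a\psi,b\psi\in\mathcal E[0,\eta]$, and an $x$-derivative costs only a factor $\langle s\rangle$, assertion 4 follows. ∎

From now on, write

$$
N=\psi N^0,\qquad \Psi=\psi\Psi^0,\qquad \Delta=\psi\Delta^0=B_2\Psi .
$$

By (9) and Lemma 6, we can fix $s_0>0$ such that $\mathcal Z\subset\{|\operatorname{Re}s|\le s_0-1\}$ and

$$
|\Delta(s)|\asymp e^{\tau\operatorname{Re}s}\qquad(\operatorname{Re}s\ge s_0).\tag{13}
$$

Let $\Gamma$ be the line $\operatorname{Re}s=s_0$. The next lemma says that the voltage can cancel an impulse of mechanical force at the tip.

**Lemma 7.** *There is $Y\in\mathcal E_0$ such that $Y(s)\in\mathcal S(s)$, $B_1Y=1$, and $|\operatorname{Tr}Y(s)|\lesssim\langle s\rangle^{r_*}$ on $\Gamma$.*

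*Proof.* *Step 1: the zeros of $D$.* By (8), the vertical translates of $D$ form a normal family, none of whose limits vanishes identically. Hurwitz's theorem then has two consequences. Each horizontal band of height $3$ contains at most $n_*$ zeros, for a fixed $n_*$. Also, for each $\delta>0$,

$$
|D(s)|\gtrsim e^{\tau_1|\operatorname{Re}s|}\quad\text{outside }\ \mathcal Z_\delta:=\{s:\operatorname{dist}(s,\mathcal Z)<\delta\}.\tag{14}
$$

In vertical strips, $N=n_1\mathrm{ch}_1+n_2\mathrm{ch}_2+o(1)$. By Cauchy's estimates, $N$, $D$ and their derivatives are bounded there. We claim that

$$
|N(\lambda)|\gtrsim\langle\lambda\rangle^{-r_*}\qquad(\lambda\in\mathcal Z).\tag{15}
$$

By Lemmas 3 and 6, $N$ has no zero in $\mathcal Z$, so only large $\lambda$ matter. If $r_*=\frac12$, use Lemma 4. If $r_*=0$, then $\mathrm{ch}_1$ and $\mathrm{ch}_2$ have a common imaginary period and no common zero. Thus $|\mathrm{ch}_1|+|\mathrm{ch}_2|\gtrsim1$ in strips, and (15) follows from $n_1d_2\ne n_2d_1$.

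Call $\lambda\in\mathcal Z$ *resonant* if $|N(\lambda)|<\nu_0$. If $\nu_0$ is small, then at a resonant zero $|\lambda|$ is large, both $\mathrm{ch}_j$ are small, and both $\mathrm{sh}_j$ are close to $\pm i$. Differentiating (8) and using (R2), we can fix $\nu_0$ so that $|D'(\lambda)|\gtrsim1$ at all resonant zeros. These zeros are then simple and uniformly separated from all other zeros.

Choose $\delta$ with $4\delta n_*<1$, so small that:

- each resonant zero is at distance more than $2\delta$ from the other zeros;
- $|N|\ge\nu_0/2$ within distance $\delta$ of each nonresonant zero.

The components of $\mathcal Z_\delta$ and $\mathcal Z_{2\delta}$ have height at most $1$. Their diameters and perimeters are therefore uniformly bounded.

*Step 2: a Mittag-Leffler series.* Set $t''=-2\tau_1-\eta$ and $t'=t''-1$. Choose a real $\vartheta\in C_c^\infty(t',t'')$ with $\int\vartheta=1$. For each component $\Omega$ of $\mathcal Z_\delta$, put

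$$
\mathcal M_\Omega(s)=\sum_{\lambda\in\mathcal Z\cap\Omega}\operatorname*{Res}_{u=\lambda}\frac{\hat\vartheta(s-u)}{(s-u)N(u)D(u)} .
$$

Since $\hat\vartheta(0)=1$, this is an entire function plus the principal parts of $1/(ND)$ at the points of $\mathcal Z\cap\Omega$.

Pick $\lambda_\Omega\in\mathcal Z\cap\Omega$. For $\operatorname{dist}(s,\Omega)\ge\delta$, the rapid decay of $\hat\vartheta$ gives

$$
|\mathcal M_\Omega(s)|\lesssim\langle\lambda_\Omega\rangle^{r_*}\langle s-\lambda_\Omega\rangle^{-3}\max\big(e^{-t'\operatorname{Re}s},e^{-t''\operatorname{Re}s}\big),
$$

uniformly in $\Omega$. Indeed, if $\Omega$ is a disk about a resonant zero, evaluate the simple residue and use (15). Otherwise, write the sum as an integral over $\partial\Omega$, where both $|N|$ and $|D|$ are bounded below.

Consequently, $\mathcal M=\sum_\Omega\mathcal M_\Omega$ is meromorphic. Its poles lie in $\mathcal Z$, and its principal parts there are those of $1/(ND)$. Outside $\mathcal Z_{2\delta}$,

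$$
|\mathcal M(s)|\lesssim\langle s\rangle^{r_*}\max\big(e^{-t'\operatorname{Re}s},e^{-t''\operatorname{Re}s}\big).\tag{16}
$$

*Step 3: the Bézout identity.* The functions

$$
\xi_1=D\mathcal M,\qquad \xi_2=\frac1D-N\mathcal M
$$

are entire and satisfy $N\xi_1+D\xi_2=1$. Recall that $D\in\mathcal E_{\tau_1}$ and $N\in\mathcal E_{\tau_1+\eta}$. By (14) and (16), outside $\mathcal Z_{2\delta}$ the functions $\xi_1$ and $\xi_2$ obey the bounds defining $\mathcal E_{-\tau_1-\eta}$ and $\mathcal E_{-\tau_1}$, respectively. The maximum principle extends these bounds to each component of $\mathcal Z_{2\delta}$. On $\Gamma$, both functions are $O(\langle s\rangle^{r_*})$.

By Lemma 6, $Y=\xi_1\psi U_1+\xi_2U_2$ has the required properties. ∎

**Theorem 8.** *Let the design be regular and let $T>T_*$. For every $X_0\in\mathrm H_{r_*}$, and in particular for every $X_0\in\mathrm H_{1/2}$, there is $g\in L^2(0,T)$ such that the solution of (2) satisfies $X(T)=0$. The voltage depends linearly on $X_0$, and*

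$$
\|g\|_{L^2(0,T)}\lesssim\|X_0\|_{\mathrm H_{r_*}} .
$$

*Proof.* Choose $\eta$ with $2\tau+2\eta\le T$. Let $\chi$ be smooth, equal to $1$ for $t\le\eta/3$ and to $0$ for $t\ge2\eta/3$. Put

$$
X^\chi(s)=\int_0^\infty e^{-st}\chi(t)e^{t\mathcal A}X_0\,dt,\qquad F(s)=\int_0^\infty e^{-st}\chi'(t)e^{t\mathcal A}X_0\,dt .
$$

Then $(s-\mathcal A)X^\chi=X_0+F$. Both functions belong to $\mathcal E[0,\eta]$, with values in $\operatorname{Dom}\mathcal A$ and $\mathrm H$, respectively.

The map $X_0\mapsto\chi'e^{t\mathcal A}X_0$ is bounded from $\mathrm H$ to $L^2(\mathbb R;\mathrm H)$ and from $\operatorname{Dom}\mathcal A$ to $H^1(\mathbb R;\mathrm H)$. Interpolation and Plancherel's theorem give

$$
\|\langle s\rangle^{r_*}F\|_{L^2(\Gamma;\mathrm H)}\lesssim\|X_0\|_{\mathrm H_{r_*}} .
$$

Define

$$
U=X^\chi-(I-YB_1)PF .
$$

By Lemmas 6 and 7,

$$
U\in\mathcal E_{\tau_1+2\eta},\qquad (s-L)U=X_0,\qquad B_1U=0,\qquad \|B_2U\|_{L^2(\Gamma)}\lesssim\|X_0\|_{\mathrm H_{r_*}} .
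$$

It remains to remove the part of the control that acts at negative times. By (13), $B_2U/\Delta$ is the Laplace transform of a function $q$ whose support is bounded below, and

$$
\|e^{-s_0t}q\|_{L^2(\mathbb R)}\lesssim\|X_0\|_{\mathrm H_{r_*}} .
$$

Write $q=q_-+q_+$, where $q_-=q\mathbf 1_{\{t<\tau\}}$, and set $\tilde U=U-\hat q_-\Psi$. Since $\hat q_-\in\mathcal E_\tau$ and $\Psi\in\mathcal E[-\tau,\tau+\eta]$, we have $\tilde U\in\mathcal E_T$. Moreover, $(s-L)\tilde U=X_0$ and $B_1\tilde U=0$.

Define $g$ by $\hat g=B_2\tilde U$, so that $g$ vanishes after time $T$. On $\Gamma$ we have

$$
\hat g=\Delta\,\hat q_+ .
$$

The two factors are transforms of distributions supported in $[-\tau,\tau+\eta]$ and $[\tau,\infty)$. Hence $g$ vanishes before time $0$. Since $\Delta$ is bounded on $\Gamma$, $g$ belongs to $L^2(0,T)$ and satisfies the stated estimate.

By uniqueness in (4), $\tilde U$ is the Laplace transform of the solution with control $g$. As $\tilde U\in\mathcal E_T$, this continuous solution vanishes for $t\ge T$. ∎

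*Remark 2.* For a homogeneous beam,

$$
T_*=2l_2\left(\frac{\rho\beta+\alpha\mu}{\alpha_1\beta}+2\sqrt{\frac{\rho\mu}{\alpha_1\beta}}\right)^{1/2}.
$$

This is also the time threshold in the observability theorem of [3]. The rod adds no control time.

## IV. Sharpness of the Control Time and of the Regularity

The first result includes the critical time itself. As for one string [7], it is the parabolic part that excludes $T=T_*$.

**Theorem 9.** *Let the design be regular. Then $\mathcal A$ has infinitely many eigenvalues, and no eigenvector can be driven to zero by an $L^2$ voltage in a time $T\le T_*$.*

*Proof.* Choose radii $\varrho_n\in[\theta_{2n},\theta_{2n}+1]$ that stay a fixed distance away from the moduli of the zeros of $\mathrm{ch}_1\mathrm{ch}_2$. On $|s|=\varrho_n$ we have $|l_1\sqrt{s/\kappa}|=n\pi+o(1)$. Hence, on these circles,

$$
|a|\asymp e^{l_1\operatorname{Re}\sqrt{s/\kappa}},\qquad \varepsilon=O(\varrho_n^{-1/2}),\qquad |\mathrm{ch}_1\mathrm{ch}_2|\asymp e^{\tau|\operatorname{Re}s|}.
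$$

By (9), $\Delta^0=\Delta_*a\,\mathrm{ch}_1\mathrm{ch}_2(1+o(1))$ there. Rouché's theorem gives the first assertion. In addition, the mean of $\log|\Delta^0|$ over $|s|=\varrho_n$ equals

$$
\frac{T_*}{\pi}\varrho_n+\frac{2l_1}{\pi\sqrt\kappa}\sqrt{\varrho_n}+O(1).\tag{17}
$$

Suppose that $g\in L^2(0,T)$ drives an eigenvector $X_0$ with eigenvalue $\lambda_0$ to zero. Then $g\neq0$, and

$$
\hat X(s)=\frac{X_0}{s-\lambda_0}+\frac{\hat g(s)}{\Delta^0(s)}\Psi^0(s)
$$

is entire. By Lemma 3, $\Psi^0$ never vanishes. So $G=(s-\lambda_0)\hat g/\Delta^0$ is a nonzero entire function.

The mean of $\log|\hat g|$ over $|s|=\varrho_n$ is at most $T\varrho_n/\pi+O(1)$. If $T\le T_*$, then (17) shows that the means of $\log|G|$ tend to $-\infty$. This contradicts Jensen's formula. ∎

**Lemma 10.** *For any design with $r_*=\frac12$, there are $\omega_n\to\infty$ and $\Xi_n\in\operatorname{Dom}\mathcal A$ such that*

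$$
\|\Xi_n\|=1,\qquad C_2\Xi_n=0,\qquad \|(\mathcal A-i\omega_n)\Xi_n\|\lesssim\omega_n^{-1/2}.
$$

*Proof.* There are arbitrarily large odd integers $m_1,m_2$ with

$$
|m_2\tau_1/\tau_2-m_1|\le4/m_2 .
$$

This is clear if the ratio is a quotient of odd integers. If it is irrational, the numerator–denominator pairs of two consecutive convergents form a basis modulo $2$. One of these pairs, or their sum, therefore has two odd entries, and it satisfies the inequality.

Put $\omega=m_2\pi/(2\tau_2)$, so that $\cos\omega\tau_j=O(\omega^{-1})$ for $j=1,2$. Let

$$
\mathbf v(x)=(\sigma,w)(x)=\Phi(i\omega;x,l_2)(0,0,1,0)^{\rm T}.
$$

Lemma 2 and (6) give $|\mathbf v(x)|\asymp1$ and $w(0)=O(\omega^{-1})$.

Let $(z,\mathbf u)=\sigma_1(0)U_1/a+\sigma_2(0)U_2$, evaluated at $s=i\omega$. By (7), $\mathbf u(0)-\mathbf v(0)=O(\omega^{-1/2})$. Hence $\mathbf u-\mathbf v=O(\omega^{-1/2})$ on the whole beam. The state

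$$
\Xi=\Big(z,\ \mathbf u+\frac{x}{l_2}(\mathbf v-\mathbf u)\Big)
$$

belongs to $\operatorname{Dom}\mathcal A$ and satisfies $C_2\Xi=0$ and $\|\Xi\|\gtrsim1$. Finally,

$$
(\mathcal A-i\omega)\Xi=\big(0,\ l_2^{-1}\mathcal B^{-1}(\mathbf v-\mathbf u)\big).
$$

Normalizing $\Xi$ completes the proof. ∎

**Theorem 11.** *Suppose that $\tau_1/\tau_2$ is not a rational number of mixed parity, and let $0\le r<\frac12$. Then there is $X_0\in\mathrm H_r$ such that*

$$
\int_0^\infty\|X(t)\|\,dt=\infty\qquad\text{for every }g\in L^2_{\rm loc}[0,\infty).
$$

*In particular, no such voltage drives $X_0$ to zero or makes its energy decay exponentially.*

*Proof.* By (3) and $C_2\Xi_n=0$, every solution satisfies

$$
\frac d{dt}\Big(e^{-i\omega_nt}[X(t),\Xi_n]\Big)=e^{-i\omega_nt}\big[X(t),(\mathcal A-i\omega_n)\Xi_n\big].
$$

If $\|X\|$ is integrable, integration gives

$$
|[X_0,\Xi_n]|\lesssim\omega_n^{-1/2}\int_0^\infty\|X\|\,dt .
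$$

Suppose that the theorem is false. The uniform boundedness principle then yields

$$
|[X_0,\Xi_n]|\lesssim\omega_n^{-1/2}\|X_0\|_{\mathrm H_r}\qquad(X_0\in\mathrm H_r).\tag{18}
$$

For $\Xi_n=(z,\sigma,w)$, let $\Xi_n^\sharp=(\bar z,-\bar\sigma,\bar w)$, so that $[\Xi_n^\sharp,\Xi_n]=1$. Take $X_0=(1+i\omega_n-\mathcal A)^{-1}\Xi_n^\sharp$. Then $\|X_0\|\le1$ and $\|\mathcal AX_0\|\lesssim\omega_n$, so $\|X_0\|_{\mathrm H_r}\lesssim\omega_n^r$.

By (3), the resolvent is symmetric for the bilinear form. Lemma 10 therefore gives

$$
[X_0,\Xi_n]=\big[\Xi_n^\sharp,(1+i\omega_n-\mathcal A)^{-1}\Xi_n\big]=1+O(\omega_n^{-1/2}).
$$

This contradicts (18). ∎

## V. Finite-Time Extinction with a Dynamic Feedback Controller

We return to a regular design and keep the notation of Section III. Let $R(s)=(s-\mathcal A)^{-1}$. The next lemma recovers the free trajectory from its past current, up to a compactly supported error.

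**Lemma 12.** *There is $W\in\mathcal E[\eta,4\tau+4\eta]$ such that $W(s)\in\mathcal S(s)$, $B_1W=0$, and $|\operatorname{Tr}W|\lesssim\langle s\rangle^{2r_*}$ on $\Gamma$, and for which $R-WC_2R$ extends to an element of $\mathcal E_{4\tau+4\eta}$.*

*Proof.* Apply (3) to $RX_0$ and $Y$, and then to $RX_0$ and $\Psi$. This gives

$$
C_1R+(B_2Y)\,C_2R=[\,\cdot\,,Y],\qquad \Delta\,C_2R=[\,\cdot\,,\Psi].\tag{19}
$$

For $\mathbf c\in\mathbb C^4$, let $(\sigma,w)=\Phi(s;0,l_2)\mathbf c$, and define

$$
\Pi(s)\mathbf c=(\sigma_1\psi_a+w_1\psi_b)U_1+\sigma_2U_2\in\mathcal S(s).
$$

By Lemma 6, $\Pi\in\mathcal E_{2\tau_1+\eta}$, $\operatorname{Tr}\Pi$ is bounded on $\Gamma$, and $\Pi\operatorname{Tr}$ is the identity on $\mathcal S(s)$.

The operator $R-P$ takes values in $\mathcal S(s)$, so $R=P+\Pi\operatorname{Tr}(R-P)$. Substitute the first identity of (19) into $\operatorname{Tr}R$. Then apply $I-YB_1$, which leaves $R$ unchanged. The result is $R=K+W_0C_2R$, where

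$$
\begin{aligned}
K&=(I-YB_1)\big(P-\Pi\operatorname{Tr}P+\Pi(0,0,[\,\cdot\,,Y],0)^{\rm T}\big)\in\mathcal E_{3\tau_1+2\eta},\\
W_0&=(I-YB_1)\,\Pi(0,0,-B_2Y,1)^{\rm T}\in\mathcal E_{2\tau_1+\eta}.
\end{aligned}
$$

By Lemma 7, $\operatorname{Tr}W_0=O(\langle s\rangle^{2r_*})$ on $\Gamma$. Since $W_0(s)\in\mathcal S(s)$ and $B_1W_0=0$, for $\operatorname{Re}s\ge s_0$ we have

$$
W_0=\hat q\,\Delta\Psi,\qquad \hat q:=B_2W_0/\Delta^2 .
$$

By (13), $q$ is a distribution supported in some half-line $[t',\infty)$ with $t'<0$. Choose a real $\chi\in C_c^\infty(-\infty,2\tau+2\eta)$ equal to $1$ near $[t',2\tau+\eta]$. Put $q_-=\chi q$ and $q_+=q-q_-$. On $\Gamma$, $\hat q_-$ is the convolution of $\hat q$ with a Schwartz function, so $\hat q_-=O(\langle s\rangle^{2r_*})$.

Define

$$
W=W_0-\hat q_-\Delta\Psi=\hat q_+\Delta\Psi .
$$

Recall that $\Delta\Psi\in\mathcal E[-2\tau,2\tau+2\eta]$. The first expression gives $W\in\mathcal E_{4\tau+4\eta}$ and the trace bound. The second shows that the corresponding distribution is supported in $t\ge\eta$. Finally, by (19),

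$$
R-WC_2R=K+\hat q_-\Psi\,[\,\cdot\,,\Psi]\in\mathcal E_{4\tau+4\eta}.\qquad∎
$$

**Theorem 13.** *Let the design be regular and let $T>2T_*$. There are real distributions $h_1,h_2$ with compact support in $(0,T]$ such that the following holds. For every $X_0\in\operatorname{Dom}\mathcal A$ with $C_2X_0=0$, the closed loop (2), (5) has a unique solution, and*

$$
X(t)=0\quad(t\ge T),\qquad \sup_{t\ge0}\|X(t)\|+\|g\|_{L^2(0,\infty)}\lesssim\|X_0\|_{\operatorname{Dom}\mathcal A}.
$$

*If $r_*=0$, the same holds for every $X_0\in\mathrm H$, with $\|X_0\|$ on the right.*

*Proof.* Choose $\eta$ with $4\tau+4\eta\le T$, and set

$$
\hat h_1=-B_2W,\qquad \hat h_2=C_2W .
$$

All the constructions commute with complex conjugation, so the kernels are real.

Let $y_0$ be the current of the uncontrolled solution, so that $\hat y_0=C_2RX_0$. For a compactly supported voltage, (4) gives $\hat y=\hat y_0+\hat g\,C_2\Psi/\Delta$ on $\Gamma$. Since $W$ is a multiple of $\Psi$ there, $\hat h_1C_2\Psi/\Delta+\hat h_2=0$. Therefore

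$$
h_1*y+h_2*g=h_1*y_0 .
$$

By causality, this identity holds for every $g\in L^2_{\rm loc}[0,\infty)$. Thus (5) is equivalent to $g=h_1*y_0$, which proves uniqueness.

If $X_0\in\operatorname{Dom}\mathcal A$ and $C_2X_0=0$, then $s\hat y_0=C_2R\mathcal AX_0$. By Lemma 1 and the contractivity of the semigroup, this function has norm at most a multiple of $\|\mathcal AX_0\|$ in $L^2(\Gamma)$. Since $\hat h_1=O(\langle s\rangle)$ on $\Gamma$, the same bound holds for $\hat g=\hat h_1\hat y_0$. If $r_*=0$, then $\hat h_1$ is bounded on $\Gamma$, and $\|\hat g\|_{L^2(\Gamma)}\lesssim\|X_0\|$ for all $X_0\in\mathrm H$.

By Lemma 12, $U=(R-WC_2R)X_0$ belongs to $\mathcal E_T$. It satisfies $(s-L)U=X_0$, $B_1U=0$ and $B_2U=\hat g$. Hence $g$ is an $L^2$ function supported in $[\eta,T]$, and $U=\hat X$ by (4). It follows that $X$ vanishes for $t\ge T$. Lemma 1 gives the estimate. ∎

*Remark 3.* The kernels depend on the exact design, and they may differentiate the recorded signals once. No robustness of the closed loop to noise or parameter errors is asserted. When $r_*=\frac12$, some regularity of the initial state is unavoidable by Theorem 11.

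## VI. Conclusion & Future Work

For an open and dense set of designs, the voltage alone brings every state in $\mathrm H_{1/2}$ to rest in any time $T>T_*$. The time is optimal, and so is the half derivative unless the ratio of travel times is a rational number of mixed parity. Outside that case, a second actuator is indeed needed for the exponential decay of all finite-energy states obtained in [1]. For regular designs it can be dispensed with once the state has half a derivative more.

Three questions remain open. The first is to classify the designs that satisfy (R3) but violate (R1) or (R2). The second is whether the time $2T_*$ and the full derivative in Theorem 13 are optimal among laws of the form (5). The third is whether the order-reduced finite differences proposed in [1] preserve Lemma 4 uniformly in the mesh size.

## References

[1] A. Ö. Özer, I. Khalilullah, U. Rasaq, "The exponential stabilization of a heat and piezoelectric beam interaction with static or hybrid feedback controllers," arXiv:2311.05306.

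[2] K. A. Morris, A. Ö. Özer, "Modeling and stabilizability of voltage-actuated piezoelectric beams with magnetic effects," *SIAM J. Control Optim.*, vol. 52, 2014.

[3] A. Ö. Özer, "Further stabilization and exact observability results for voltage-actuated piezoelectric beams with magnetic effects," *Math. Control Signals Systems*, vol. 27, 2015.

[4] R. Dáger, E. Zuazua, *Wave Propagation, Observation and Control in 1-d Flexible Multi-structures*, Springer, 2006.

[5] E. Zuazua, "Null control of a 1-d model of mixed hyperbolic-parabolic type," in *Optimal Control and Partial Differential Equations*, IOS Press, 2001.

[6] X. Zhang, E. Zuazua, "Control, observation and polynomial decay for a coupled heat-wave system," *C. R. Math. Acad. Sci. Paris*, vol. 336, 2003.

[7] Z.-J. Han, K. Yu, E. Zuazua, "Sharp boundary null controllability of a degenerate parabolic-hyperbolic coupled system," arXiv:2612.34457.

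[8] S. Nicaise, L. Paunonen, D. Seifert, "Stability of abstract coupled systems," arXiv:2403.15253.

[9] J. Zhou, "Weighted resolvent peaks and non-resonant caps for coupled contraction semigroups," arXiv:2612.01137.

[10] M. Tucsnak, G. Weiss, *Observation and Control for Operator Semigroups*, Birkhäuser, 2009.

[11] S. Hansen, E. Zuazua, "Exact controllability and stabilization of a vibrating string with an interior point mass," *SIAM J. Control Optim.*, vol. 33, 1995.

[12] L. Hörmander, "Generators for some rings of analytic functions," *Bull. Amer. Math. Soc.*, vol. 73, 1967.

[13] Y. Yamamoto, "Reachability of a class of infinite-dimensional linear systems: an external approach with applications to general neutral systems," *SIAM J. Control Optim.*, vol. 27, 1989.

[14] F. Woittennek, H. Mounier, "Controllability of networks of spatially one-dimensional second order PDEs—an algebraic approach," *SIAM J. Control Optim.*, vol. 48, 2010.

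[15] Y. Chitour, S. Fueyo, G. Mazanti, M. Sigalotti, "Hautus–Yamamoto criteria for approximate and exact controllability of linear difference delay equations," *Discrete Contin. Dyn. Syst.*, vol. 43, 2023.

[16] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.

[17] H. O. Fattorini, D. L. Russell, "Exact controllability theorems for linear parabolic equations in one space dimension," *Arch. Rational Mech. Anal.*, vol. 43, 1971.
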